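\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_p}
\newcommand{\Solve}{\textsc{Solve}}
\newcommand{\Refresh}{\textsc{Refresh}}

\begin{document}

\title{Stochastic Gradient Descent over Sampled Affine Constraints:\\ High Accuracy in Nearly Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimization over a polyhedron in $\R^d$ whose finitely many inequalities are revealed only as independent random draws, with no indices, no passes, and no room for one multiplier per constraint. Known general guarantees for stochastic barrier, penalty and projection methods need a number of draws polynomial in the inverse accuracy $1/\ve$. We show that, in real arithmetic, the projection of a point within unit distance can be computed with high probability from $\theta\,\mathrm{polylog}(\theta/\ve)$ draws while storing $d\,\mathrm{polylog}(\theta/\ve)$ numbers. Here $\theta$ is a given upper bound on the time constant of the randomized Kaczmarz method over all subsystems. It depends only on the normals and their probabilities, it is at least the number of constraints, and linear dependence on it is necessary in the worst case. The result extends to linear programs and, at the cost of the square root of the condition number, to smooth strongly convex objectives with exact gradients. No nondegeneracy condition is needed.
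\end{abstract}

\section{Introduction}
When a problem has very many constraints, it is attractive to look at one random constraint per iteration and then forget it. Dimitrieski, Cao and Ebenbauer \cite{source} combine this idea with stochastic gradient descent (SGD) and a relaxed logarithmic barrier. They prove almost sure convergence to the minimizer of a barrier problem, and they stress that their method stores no multipliers. They leave convergence rates and feasibility of the output open. Adaptive sampling for such methods is explored in \cite{mueller}.

Rates are known for related random projection methods \cite{nedic,wang} and penalty methods \cite{fercoq,huber,li}, but in general they give a cost polynomial in $1/\ve$. For example, \cite{fercoq} obtains objective error and infeasibility of order $\log(k)/k$ after $k$ draws. Exact objective gradients do not remove the obstacle. At the solution, the sampled constraint forces balance the objective gradient only on average, so the sampling noise does not vanish.

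Much faster convergence is known in neighboring settings. The randomized Kaczmarz method converges linearly for equations \cite{sv}. Its extension to inequalities \cite{ll} also converges linearly, but to some feasible point and not to the nearest one. Hildreth's method finds the nearest point at a linear rate \cite{hildreth,luotseng}, but it stores one multiplier per constraint in order to undo earlier corrections. With exact matrix--vector products, polylogarithmic bounds governed by the constraint matrix are known for matrices of full row rank \cite{zhu} and for linear programs \cite{cole}. Streaming algorithms save memory by representing weights implicitly \cite{akz,ajjst}, but they make exact passes over the data. A pass can be emulated by waiting for the $m$ constraints in lexicographic order, which costs at least order $m^2$ draws per pass.

Our main result is that, up to logarithmic factors, projecting onto the polyhedron costs no more than the Kaczmarz time constant of its worst subsystem of equations. The algorithm uses the same access as the Kaczmarz method and nearly the same memory. For the problem class of \cite{source}, we obtain an exactly feasible point within distance $\ve$ of the constrained minimizer, given exact gradients and a lower bound on the feasibility margin. To our knowledge, these are the first bounds in this model that are polylogarithmic in $1/\ve$ and nearly linear in the Kaczmarz constant. The algorithm differs from that of \cite{source}: it restarts SGD on a sequence of shifted quadratic penalties.

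The central idea is to work with a multiplier vector that the algorithm never knows. The algorithm knows the total force of this multiplier exactly, and it knows each entry up to a small \emph{relative} error. Such errors change the duality gap only by a factor close to one, however large the multiplier is. They grow when entries decrease, and a resampling procedure restores them.

Several ingredients are borrowed. The subproblems are proximal multiplier steps \cite{rock}. The proximity bounds go back to Hoffman \cite{hoffman} and to conformal decompositions, see \cite{env}, and their use along a path follows \cite{ms}. Small gradients are obtained by recursive regularization \cite{az}.

Section~\ref{sec:main} contains the model, the algorithm, the theorems and their proofs. Section~\ref{sec:ex} gives examples, including a lower bound, and Section~\ref{sec:concl} lists open questions. Four lemmas are proved in the appendices.

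\textit{Notation:} We write $\overline{a:b}$ for the integers from $a$ to $b$ and $\|\cdot\|$ for the Euclidean norm. Inequalities, absolute values and the word ``between'' apply to vectors entrywise. A box is a product of nonempty closed intervals, possibly unbounded. Constants in $O(\cdot)$ are absolute.

\section{Problem Statement and Main Results}
\label{sec:main}
The problem under study is
\begin{align}
\label{problem}
\min_{x\in\R^d} f(x)\quad\text{s.t.}\quad g_j(x):=a_j^\top x+b_j\le 0,\quad j\in\overline{1:m}.
\end{align}
We write $g(x)=Ax+b$. The feasible set is $\X$, and $\Pi$ is the Euclidean projection onto it.

\begin{assump}
\label{as:stream}
The set $\X$ is nonempty and $\|a_j\|=1$ for all $j$. The constraints are accessible only through independent draws. A draw equals $(a_j,b_j)$ with probability $p_j>0$ and is empty with probability $1-\sum_jp_j\ge0$. The algorithm is told neither $j$, nor $m$, nor the $p_j$.
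\end{assump}

Normals can be scaled on arrival, and empty draws allow constraints to be discarded. The sampling rule of \cite{source} is $p_j=1/m$.

\begin{assump}
\label{as:theta}
A number $\theta$ is known such that, for every $J\subseteq\overline{1:m}$ with $(a_j)_{j\in J}$ linearly independent, all nonzero eigenvalues of $\sum_{j\in J}p_ja_ja_j^\top$ are at least $1/\theta$.
\end{assump}

Such a number always exists, and it does not depend on $b$ or $f$. If the Kaczmarz method is applied to the equations indexed by $J$ and ignores all other draws, its mean squared error contracts by a factor $1-1/\theta$ or better per draw. Singletons give
\begin{align}
\label{pmin}
p_j\ge1/\theta,\qquad m\le\theta .
\end{align}
We count memory in real numbers and assume exact arithmetic.

\begin{thm}
\label{thm:proj}
Let Assumptions \ref{as:stream} and \ref{as:theta} hold. Given $y\in\R^d$, $D\ge\dist(y,\X)$, $\ve\in(0,D]$ and $\beta\in(0,1)$, put
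\begin{align*}
K:=\lceil\log_2(2^{16}\theta D^2/\ve^2)\rceil,\qquad \ell:=\log(\theta K/\beta).
\end{align*}
The algorithm below uses $O(\theta K^4\ell^5)$ draws and, with probability at least $1-\beta$, returns $x$ with $\|x-\Pi(y)\|\le\ve$. It stores $O(d(K^2+\ell))$ numbers and performs $O(dK^2)$ operations per draw on average.
\end{thm}

\begin{thm}
\label{thm:opt}
Let Assumptions \ref{as:stream} and \ref{as:theta} hold, and let $0<\ve\le D$ and $\beta\in(0,1)$.

a) Let $f$ be $L$-smooth and $\mu$-strongly convex with known $L$ and $\mu$. Put $\kappa:=L/\mu$ and let $x^*$ solve \eqref{problem}. Suppose $x_{\rm in}$ is given with $\|x_{\rm in}-x^*\|+\|\nabla f(x^*)\|/L\le D$, and put $\bar K:=\log(4\theta\kappa D/\ve)$ and $\bar\ell:=\log(4\theta\kappa\bar K/\beta)$. With probability at least $1-\beta$, a point within distance $\ve$ of $x^*$ is found using
\begin{align*}
O(\sqrt\kappa\,\bar K)\ \text{exact gradients},\qquad O(\theta\sqrt\kappa\,\bar K^5\bar\ell^5)\ \text{draws},
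\end{align*}
and memory $O(d(\bar K^2+\bar\ell))$.

b) Suppose in addition that $\varsigma>0$ is known such that $g(x)\le-\varsigma$ has a solution. Then the output in a) can also be made to satisfy all constraints, with $\min\{\ve,\varsigma\}$ in place of $\ve$ in the bounds.

c) Let $f$ be linear with $\|\nabla f\|=1$, and let \eqref{problem} have a solution of norm at most $D$. Then the guarantees of Theorem~\ref{thm:proj} hold for finding a point within distance $\ve$ of a feasible $\ve$-optimal point.
\end{thm}

\subsection{The algorithm}
Equip $\R^m$ with the inner product $\ip{v}{w}:=\sum_jp_jv_jw_j$ and its norm $\|\cdot\|_p$. The adjoint of $A$ is $A^*w=\sum_jp_jw_ja_j$, and $\|A^*w\|\le\|w\|_p$. We fix
\begin{align*}
\alpha:=10^{-4},\quad M:=\sqrt{\theta/\alpha},\quad \zeta:=\alpha/K,\quad \eta:=\alpha\zeta/2 .
\end{align*}
No vector of $\R^m$ is ever stored.

\begin{dfn}
A vector $v\in\R^m$ is \emph{implicit of size $N$} if $v_j$ can be computed from the draw $(a_j,b_j)$ and $O(dN)$ stored numbers in $O(dN)$ operations. A pair $(v,c)$, with $v\ge0$ implicit and $c\in\R^d$ stored, \emph{tracks} $\lambda\in\R^m$ if
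\begin{align*}
c=A^*\lambda\quad\text{and}\quad|\lambda-v|\le\eta v .
\end{align*}
\end{dfn}

All subproblems have the same form. Given $e\in\R^d$, an implicit $\omega\in\R^m$ and a box $\mathcal B\subseteq\R^m$ with implicit endpoints, let
\begin{align*}
F(z)&:=\tfrac12\|z\|^2+e^\top z+\max_{w\in\mathcal B}\Big\{\ip{w}{Az+\omega}-\tfrac{\|w\|_p^2}{2M^2}\Big\},\\
\Phi(w)&:=\tfrac12\|e+A^*w\|^2-\ip{\omega}{w}+\tfrac{\|w\|_p^2}{2M^2},\qquad w\in\mathcal B.
\end{align*}
The maximizer $w(z)$ is $M^2(Az+\omega)$ clipped to $\mathcal B$, so it is implicit. We have $\nabla F(z)=z+e+A^*w(z)$, and one draw gives the unbiased estimate $z+e+w_j(z)a_j$.

For $w\in\mathcal B$ we have $F(z)+\Phi(w)\ge\frac12\|z+e+A^*w\|^2$, with equality at $w=w(z)$. Hence the minimizers $z^*$ of $F$ and $w^*$ of $\Phi$ satisfy $w^*=w(z^*)$ and $z^*=-(e+A^*w^*)$, and
\begin{align}
\label{pd}
F(z)-F(z^*)+\Phi(w(z))-\Phi(w^*)=\tfrac12\|\nabla F(z)\|^2 .
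\end{align}

The algorithm uses two subroutines. The first is restarted SGD on $F$.

\begin{lemma}
\label{lem:solve}
Let $\tau\in[\zeta,1]$. The procedure $\Solve(e,\omega,\mathcal B,R,\tau)$ of Appendix~1 uses $O(\theta\tau^{-2}\ell^5)$ draws and $O(d\ell)$ additional memory, and it returns $z$ and $w=w(z)$. If $\|z^*\|\le R$ and $\|w^*\|_p\le MR$, then $\|\nabla F(z)\|\le\tau R$ with probability at least $1-\beta/K^4$.
\end{lemma}

The second replaces a multiplier that is known too coarsely by one that is tracked.

\begin{lemma}
\label{lem:refresh}
The procedure $\Refresh(v,c,\rho)$ of Appendix~2 uses $O(\theta K^2\ell^5)$ draws and returns $(v',c')$, where the size of $v'\ge0$ exceeds that of $v\ge0$ by $O(K)$. Suppose that $\|v\|_p\le8^K\rho$ and that some $\lambda$ satisfies $|\lambda-v|\le\zeta v$ and $\|A^*\lambda-c\|\le\rho$. Then, with probability at least $1-9\beta/K^3$, the pair $(v',c')$ tracks a vector $\lambda'$ with
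\begin{align*}
0\le\lambda'\le(1+5\zeta)\lambda,\qquad\|A^*\lambda'-A^*\lambda\|\le17\rho .
\end{align*}
\end{lemma}

\noindent\textbf{Algorithm.} Set $(v,c):=(0,0)$ and $r:=D$. While $r>\ve/2$, perform the following round.
\begin{enumerate}
\item \emph{Primal sweep.} Set $x_0:=y-c$. For $t\in\overline{0:2K}$, set $x_{t+1}:=x_t+z$, where $z$ is returned by
\begin{align*}
\Solve\big(0,\ g(x_t),\ \{w\ge-2^{-t}v\},\ 4r2^{-t/2},\ \zeta\big).
\end{align*}
Put $u:=x_{2K+1}$.
\item \emph{Dual sweep.} Reset $(v,c):=(0,0)$. For $t\in\overline{1:K}$, put $\sigma:=2^{t-K}$, $R:=17r/\sqrt\sigma$ and $\mathcal B:=\{w\ge-(1-\frac\alpha2)v\}$, and set
\begin{align*}
(z,w)&:=\Solve(c-y+u,\ g(u)/\sigma,\ \mathcal B,\ R,\ \zeta),\\
(v,c)&:=\Refresh(v+w,\ y-u-z,\ \zeta R).
\end{align*}
\item Replace $r$ by $r/2$.
\end{enumerate}
At the end, return $y-c$.

\subsection{Analysis}
Assumption~\ref{as:theta} enters through \eqref{pmin} and the following classical bounds, which are proved in Appendix~3.

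\begin{lemma}
\label{lem:prox}
a) For every $\bar w\in\R^m$ there is $w$ between $0$ and $\bar w$ with $A^*w=A^*\bar w$ and $\|w\|_p\le\sqrt\theta\,\|A^*\bar w\|$.

b) Let $\mathcal B$ be a box for which $P:=\{x':Ax'\in\mathcal B\}$ is nonempty. Then $\dist(x,P)\le\sqrt\theta\,\|Ax-h\|_p$ for all $x\in\R^d$ and $h\in\mathcal B$.
\end{lemma}

Each sweep follows a quadratic penalty whose weight $\sigma$ is repeatedly doubled. For fixed $v\ge0$ and $u$, these penalties are
\begin{align}
\label{EP}
E_\sigma(x,s)&:=\ip{v}{s}+\tfrac\sigma2\|g(x)+s\|_p^2,\\
\label{ED}
E_\sigma(\lambda)&:=-\ip{\lambda}{g(u)}+\tfrac\sigma2\|A^*\lambda-y+u\|^2 .
\end{align}
In \eqref{EP} the variable is $\xi=(x,s)\in\mathcal C:=\R^d\times\R^m_{\ge0}$, and we put $[\xi]:=\|x\|$. In \eqref{ED} it is $\xi=\lambda\in\mathcal C:=\R^m_{\ge0}$, and we put $[\xi]:=\|\lambda\|_p$. In both cases let
\begin{align*}
Q_\sigma:=\min_{\mathcal C}E_\sigma,\qquad\Gamma_\sigma:=E_\sigma-Q_\sigma .
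\end{align*}
The value $Q_\sigma$ is nondecreasing in $\sigma$. The next lemma, proved in Appendix~4, shows that one proximal step compensates for a doubling, up to an error that telescopes.

\begin{lemma}
\label{lem:double}
In both cases the minimum $Q_\sigma$ is attained. For all $\sigma>0$ and $\xi\in\mathcal C$ there is $\xi^+\in\alpha\xi+\mathcal C$ with
\begin{align*}
\Gamma_{2\sigma}(\xi^+)+\frac{\sigma}{M^2}[\xi^+-\xi]^2\le\Gamma_\sigma(\xi)+8\alpha(Q_\sigma-Q_{\sigma/2}).
\end{align*}
\end{lemma}

For \eqref{ED}, the inclusion says that no entry of the multiplier has to fall below $\alpha$ times its current value. This is why relative accuracy suffices.

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Put $\hat x:=\Pi(y)$, $\varphi(x):=\frac12\|x-y\|^2$ and $q(\lambda):=\min_x\{\varphi(x)+\ip{\lambda}{g(x)}\}$. For all $x$ and $\lambda$,
\begin{align}
\label{identity}
\varphi(x)-q(\lambda)=\tfrac12\|x-y+A^*\lambda\|^2-\ip{\lambda}{g(x)} .
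\end{align}
By duality, the gap $G(\lambda):=\varphi(\hat x)-q(\lambda)$ has minimum zero over $\lambda\ge0$. We show that before and after every round,
\begin{align}
\label{inv}
(v,c)\ \text{tracks some}\ \lambda\ \text{with}\ G(\lambda)\le r^2 .
\end{align}
Initially this holds with $\lambda=0$.

In Steps 1 and 2 we verify the hypotheses of each subroutine call, assuming that all earlier calls have succeeded. Since $\ve/2<r\le D$ during a round,
\begin{align}
\label{small}
K\ge16,\qquad 2^{-K}D^2\le2^{-14}r^2,\qquad M\le2^{K/2}.
\end{align}

\textbf{Step 1:} We show that the primal sweep produces $u$ with
\begin{align}
\label{anchor}
\dist(u,\X)\le2^{-K}r,\qquad\varphi(u)\le\varphi(\hat x)+64r^2 .
\end{align}
We use \eqref{EP} with $\sigma_t:=2^tM^2$, and we define
\begin{align*}
J_t(x):=\min_{s\ge0}E_{\sigma_t}(x,s)+2^{t-1}\|x-x_t\|^2 .
\end{align*}
For scalars $v\ge0$ and $g$ we have
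\begin{align*}
\min_{s\ge0}\{vs+\tfrac\sigma2(g+s)^2\}=\max_{w\ge-v}\{wg-\tfrac{w^2}{2\sigma}\}.
\end{align*}
Therefore the function $F$ in call $t$ is $F(z)=2^{-t}J_t(x_t+z)$.

Take $(x,s)=(\hat x,-g(\hat x))$. Since $v\le2\lambda$, relations \eqref{identity} and \eqref{inv} give $\min J_0\le2r^2$ and $0\le Q_\sigma\le2r^2$ for all $\sigma$. For $t\ge1$, Lemma~\ref{lem:double} with $\sigma=\sigma_{t-1}$ gives
\begin{align*}
\min J_t-Q_{\sigma_t}&\le J_{t-1}(x_t)-Q_{\sigma_{t-1}}\\
&\quad+8\alpha(Q_{\sigma_{t-1}}-Q_{\sigma_{t-1}/2}).
\end{align*}
By \eqref{pd}, a successful call gives $J_t(x_{t+1})\le\min J_t+8\zeta^2r^2$. Now $2+16\alpha+8(2K+1)\zeta^2\le3$. Summation therefore yields $\min J_t\le Q_{\sigma_t}+3r^2$ before call $t$, and
\begin{align}
\label{Jbound}
J_t(x_{t+1})\le Q_{\sigma_t}+3r^2\le5r^2
\end{align}
after it.

The vector $w(z)$ lies between $0$ and $M^2(Az+\omega)$, so $2F(z)\ge\|z\|^2+\|w(z)\|_p^2/M^2$. As $2F(z^*)\le10r^22^{-t}$, the hypotheses of Lemma~\ref{lem:solve} hold.

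From \eqref{Jbound} we get $\|x_{t+1}-x_t\|^2\le6r^22^{-t}$, and hence $\|u-x_0\|\le9r$. For $t=2K$ it also provides $s\ge0$ such that $h:=g(u)+s$ satisfies
\begin{align*}
\ip{v}{s}\le5r^2,\qquad\sqrt\theta\,\|h\|_p\le2^{-K}r .
\end{align*}
Lemma~\ref{lem:prox}b) now gives the first part of \eqref{anchor}.

By \eqref{identity} and \eqref{inv}, $\|c\|\le D+\sqrt2r\le3D$. Lemma~\ref{lem:prox}a) provides $\tilde\lambda$ with $0\le\tilde\lambda\le\lambda\le2v$, $A^*\tilde\lambda=c$ and $\|\tilde\lambda\|_p\le3\sqrt\theta D$. Thus
\begin{align*}
\varphi(u)-\varphi(\hat x)&\le\varphi(u)-q(\tilde\lambda)\\
&=\tfrac12\|u-x_0\|^2+\ip{\tilde\lambda}{s}-\ip{\tilde\lambda}{h}\\
&\le41r^2+10r^2+3\cdot2^{-K}Dr\le64r^2 .
\end{align*}

\textbf{Step 2:} We show that the dual sweep restores \eqref{inv} with $r/2$ in place of $r$. We now use \eqref{ED} with $\sigma_t:=2^{t-K}$. By \eqref{identity},
\begin{align*}
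\Gamma_1=G,\qquad Q_1=\varphi(u)-\varphi(\hat x)\le64r^2 .
\end{align*}
By \eqref{anchor}, $\|y-u\|\le12D$. Comparing $u$ with $\Pi(u)$ gives $-\ip{\lambda}{g(u)}\ge-\sigma_0D\|A^*\lambda\|$ for all $\lambda\ge0$. Hence
\begin{align*}
Q_{\sigma_0/2}\ge\min_{a\ge0}\{-\sigma_0D(12D+a)+\tfrac{\sigma_0}4a^2\}=-13\sigma_0D^2 .
\end{align*}
With \eqref{small}, this yields
\begin{align}
\label{start}
Q_1-Q_{\sigma_0/2}\le65r^2,\quad\Gamma_{\sigma_0}(0)\le85\sigma_0D^2\le\tfrac{r^2}{100}.
\end{align}

We claim that after step $t$ the pair $(v,c)$ tracks a vector $\lambda_t$ with
\begin{align}
\label{ind}
\Gamma_{\sigma_t}(\lambda_t)\le\tfrac{r^2}{100}+8\alpha(Q_{\sigma_t/2}-Q_{\sigma_0/2})+420t\zeta r^2 ,
\end{align}
and that $\|\lambda_t\|_p\le2t(1+5\zeta)^t2^Kr$. The right side of \eqref{ind} never exceeds $(0.01+940\alpha)r^2\le r^2/4$, so the case $t=K$ completes Step~2. The case $t=0$ is \eqref{start}. Let $t\ge1$, and write $\sigma:=\sigma_t$ and $\lambda:=\lambda_{t-1}$.

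\emph{The call to \Solve.} Since $\eta\le\alpha/2$, every $w\in\mathcal B$ satisfies $\lambda+w\ge0$. Also, $\mathcal B$ contains every $w\ge-(1-\alpha)\lambda$, because $(1-\alpha)(1+\eta)\le1-\alpha/2$. Since $c=A^*\lambda$, the function $\sigma\Phi$ differs by a constant from
\begin{align*}
\Psi(w):=\Gamma_\sigma(\lambda+w)+\tfrac{\sigma}{2M^2}\|w\|_p^2 .
\end{align*}
Lemma~\ref{lem:double}, applied at $\sigma/2$, gives
\begin{align}
\label{psi}
\Psi(w^*)\le\Gamma_{\sigma/2}(\lambda)+8\alpha(Q_{\sigma/2}-Q_{\sigma/4})\le r^2/4 .
\end{align}
In particular $\|w^*\|_p\le MR$. Moreover,
\begin{align*}
\tfrac\sigma4\|z^*\|^2&=E_\sigma(\lambda+w^*)-E_{\sigma/2}(\lambda+w^*)\\
&\le\Psi(w^*)+Q_\sigma-Q_{\sigma/2}\le66r^2,
\end{align*}
so $\|z^*\|\le R$. By Lemma~\ref{lem:solve} and \eqref{pd}, the output satisfies
\begin{align}
\label{psi2}
\Psi(w)\le\Psi(w^*)+\zeta r^2\le r^2 .
\end{align}

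\emph{The call to \Refresh.} Put $\lambda^+:=\lambda+w$ and $v^+:=v+w$. As $v^+\ge\alpha v/2$, we have $|\lambda^+-v^+|\le\eta v\le\zeta v^+$. The vector $A^*\lambda^+-(y-u-z)$ equals $\nabla F(z)$, so its norm is at most $\rho:=\zeta R$.

By \eqref{psi2} and \eqref{small}, $\|w\|_p\le2\cdot2^Kr$. Hence $\|v^+\|_p\le8K2^Kr\le8^K\rho$, where we used $\rho\ge17\alpha r/K$. Lemma~\ref{lem:refresh} therefore applies. It gives a tracked vector $\lambda_t$ with
\begin{align*}
0\le\lambda_t\le(1+5\zeta)\lambda^+,\quad\|A^*(\lambda_t-\lambda^+)\|\le289\zeta r/\sqrt\sigma .
\end{align*}
This proves the claimed bound on $\|\lambda_t\|_p$.

To bound the gap, expand $E_\sigma$ around a minimizer $\lambda^\sigma$. Its gradient $s^\sigma$ at that point is nonnegative and orthogonal to $\lambda^\sigma$, so for every $\lambda'$,
\begin{align*}
\Gamma_\sigma(\lambda')=\ip{s^\sigma}{\lambda'}+\tfrac\sigma2\|A^*\lambda'-A^*\lambda^\sigma\|^2 .
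\end{align*}
At $\lambda^+$ both terms lie in $[0,r^2]$. Consequently
\begin{align*}
\Gamma_\sigma(\lambda_t)-\Gamma_\sigma(\lambda^+)&\le\big(5+289\sqrt2+\tfrac{289^2}{2}\zeta\big)\zeta r^2\\
&\le415\zeta r^2 .
\end{align*}
Together with \eqref{psi} and \eqref{psi2}, this proves \eqref{ind}.

\textbf{Step 3:} At termination $r\le\ve/2$. By \eqref{identity} and \eqref{inv}, $\|y-c-\hat x\|\le\sqrt2r\le\ve$.

There are at most $K$ rounds. Each makes $3K+1$ direct calls to \Solve{} and $K$ calls to \Refresh, and each call takes $O(\theta K^2\ell^5)$ fresh draws. The lemmas apply conditionally on the past. A union bound over the first failing call gives failure probability at most $(4/K^2+9/K)\beta\le\beta$.

The vector $v$ is reset in every round, and its size grows by $O(K)$ in each of the $K$ dual steps. All implicit vectors therefore have size $O(K^2)$, which gives the bounds on memory and arithmetic.
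\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
a) Enlarging $L$ if necessary, assume $\kappa\ge2$. Put $\vartheta:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\psi:=(1-\kappa^{-1/2})^{1/2}$. We use \cite[Proposition~4]{slb}. It states that if $y_0=x_0\in\X$ and
\begin{align*}
x_k&=\Pi\big(y_{k-1}-(\nabla f(y_{k-1})+e_k)/L\big),\\
y_k&=x_k+\vartheta(x_k-x_{k-1}),
\end{align*}
then $\Delta_k:=f(x_k)-f(x^*)$ satisfies
\begin{align*}
\sqrt{\Delta_k}\le\psi^k\sqrt{2\Delta_0}+\sqrt{2/\mu}\,\sum\nolimits_{i=1}^k\psi^{k-i}\|e_i\| .
\end{align*}

Run this iteration with exact gradients from $\Pi(x_{\rm in})$. Compute every projection, including the initial one, by Theorem~\ref{thm:proj} to accuracy $\ve':=\ve/(26\kappa^{3/2})$. Let $\tilde x_k,\tilde y_k$ be the computed points. Let $x_k$ be the exact projection that $\tilde x_k$ approximates, and define $y_k$ from the $x_k$ as above.

Then $\|\tilde y_k-y_k\|\le3\ve'$. The map $x\mapsto x-\nabla f(x)/L$ is nonexpansive, so the $x_k$ obey the displayed recursion with $\|e_k\|\le3L\ve'$. We also have $\Delta_0\le LD^2/2$ and $\Delta_k\ge\frac\mu2\|x_k-x^*\|^2$. It follows that
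\begin{align*}
\|\tilde x_k-x^*\|\le\sqrt{2\kappa}\,D\exp\big(-k/(2\sqrt\kappa)\big)+\ve/2 .
\end{align*}
By induction, this bound keeps every point to be projected within distance $7\sqrt\kappa D$ of $x^*$, which supplies the distance bound for Theorem~\ref{thm:proj}. Thus $O(\sqrt\kappa\bar K)$ iterations suffice, and we divide $\beta$ equally among the projections.

b) Put $t:=\min\{\varsigma,\ve^2/(12\kappa D\sqrt\theta)\}$ and add $t$ to every $b_j$ on arrival. The tightened problem is feasible and has the same $\theta$. Call its solution $x^t$. By Lemma~\ref{lem:prox}b), its feasible set is within distance $\sqrt\theta t\le D$ of $x^*$. Hence
\begin{align*}
\tfrac\mu2\|x^t-x^*\|^2\le f(x^t)-f(x^*)\le\tfrac32LD\sqrt\theta\,t,
\end{align*}
and so $\|x^t-x^*\|\le\ve/2$. Apply a) to the tightened problem with bound $2D$ and accuracy $t\le\ve/2$. Since $\|a_j\|=1$, the output lies in $\X$.

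c) For $y:=-(D^2/\ve)\nabla f$, the point $\Pi(y)$ minimizes $f(x)+\ve\|x\|^2/(2D^2)$ over $\X$, so it is $\ve/2$-optimal. Also $\dist(y,\X)\le2D^2/\ve$. Using this distance bound in Theorem~\ref{thm:proj} changes $K$ by a constant factor.
\end{proof}

\section{Examples}
\label{sec:ex}
The examples below are analytical. Our constants are chosen for ease of proof and are very large, and we make no claim about practical running times.

\emph{Linear dependence on $\theta$ is necessary.} Let $d=1$, $m\ge2$, $p_j=1/m$ and $y=2$, so that $\theta=m$ is admissible. Let constraint $j\ge2$ be $x\le j$, and let constraint $1$ be either $x\le0$ or $x\le1$. The two instances have projections $0$ and $1$, and their streams agree until constraint $1$ is drawn. For $\ve<1/2$, any algorithm that uses $N$ draws therefore fails on one of them with probability at least $\frac12(1-1/m)^N$. Hence
\begin{align*}
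N\ge(\theta-1)\log\frac1{2\beta}
\end{align*}
draws are needed, even with unlimited memory. As a function of $\theta$ alone, Theorem~\ref{thm:proj} is optimal up to logarithmic factors. The example also shows that a running time independent of $m$, as observed in the experiments of \cite{source}, cannot hold in the worst case.

\emph{The size of $\theta$.} Under uniform sampling one can take $\theta=m\chi^2$, where $1/\chi$ is the least singular value among linearly independent sets of normals. Repeated or parallel constraints do not increase $\chi$, however close their offsets are. For difference constraints, with normals proportional to differences of coordinate vectors, independent sets are forests. Each edge flow in a forest is a sum of at most $d$ node imbalances, so $\theta=2md^2$ is admissible for every $b$. For general normals, $\theta$ can be exponentially large in $d$. It can also be much larger than the one-sided Hoffman constant that suffices for feasibility \cite{ll}.

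\emph{Only nearby constraints matter.} In Theorem~\ref{thm:opt}a), suppose that a slower method has already reached $\|x_{\rm in}-x^*\|\le R$ for a known $R>0$. Treat every draw with $g_j(x_{\rm in})<-2R$ as empty. The discarded constraints have slack at least $R$ at $x^*$, so the minimizer is unchanged. Then only constraints with slack at most $3R$ at $x^*$ enter $\theta$. The others are arbitrary and may even be infinite in number.

\section{Conclusions and Outlook}
\label{sec:concl}
Sampling affine constraints and storing no multipliers does not force a cost polynomial in $1/\ve$. Projections and linear programs can be solved from $\theta\,\mathrm{polylog}$ draws in nearly linear memory. Smooth strongly convex problems with exact gradients cost a further factor $\sqrt\kappa$.

Several questions remain. We do not know whether a single factor $\log(1/\ve)$ is attainable with $O(d)$ memory. The lower bound has $\theta=m$, so it leaves room for an accelerated bound of order $\sqrt{m\theta}$ under uniform sampling. It would also be useful to dispense with knowledge of $\theta$, to analyze rounding errors, and to find a practical single-loop variant.

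\section{Appendices}

\subsection{Appendix 1: Proof of Lemma~\ref{lem:solve}}
We adapt recursive regularization \cite{az} to a variance bound that is known only at the minimizer. Put $S:=\lceil\log_2M^2\rceil$ and $\tau_0:=\tau/(3S+2)$. For $i\in\overline{0:S}$ the procedure computes a point $z_i$, and it returns $z_S$. Define
\begin{align*}
F_0:=F,\qquad F_{i+1}(z):=F_i(z)+2^{i-1}\|z-z_i\|^2 .
\end{align*}
The function $F_i$ is $2^i$-strongly convex. It is an expectation of convex $(2^i+M^2)$-smooth functions, one for each possible draw. Let $z_i^*$ be its minimizer. Stage $i$ aims at
\begin{align}
\label{stage}
\|z_i-z_i^*\|\le\delta_i:=2^{-i}\tau_0R .
\end{align}

Suppose that stage $i$ has succeeded. The inequality $F_{i+1}(z^*_{i+1})\le F_{i+1}(z_i^*)$ gives
\begin{align*}
F_i(z_{i+1}^*)-F_i(z_i^*)+2^{i-1}\|z^*_{i+1}-z_i\|^2\le2^{i-1}\delta_i^2 .
\end{align*}
In particular $\|z^*_{i+1}-z_i\|\le\delta_i$.

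The maximum in the definition of $F$ is a $p$-weighted sum of convex $M^2$-smooth functions of the scalars $a_j^\top z$, with derivatives $w_j(z)$. Therefore
\begin{align*}
\|w(z)-w(z_i^*)\|_p^2\le2M^2(F_i(z)-F_i(z_i^*)).
\end{align*}
It follows that $\|w(z^*_{i+1})-w(z_i^*)\|_p\le2^{-i/2}\tau_0MR$. So if all stages before stage $i$ have succeeded, then $\|w(z_i^*)\|_p\le2MR$. The variance of the sampled gradient of $F_i$ at $z_i^*$ is then at most $4M^2R^2$.

In stage $i$ we run SGD on $F_i$ from $z_{i-1}$, where $z_{-1}:=0$. The initial distance to $z_i^*$ is at most $2^{-i}R$. The step size is $2^{-i}\nu$ with $\nu:=\tau_0^2/(576M^2)$.

We use the following standard bound \cite[Theorem~3.1]{gower}. Suppose the sampled functions are convex and $\Lambda$-smooth, their mean is $\mu$-strongly convex, the gradient variance at the minimizer is $V$, and the step size is $\gamma\le1/(2\Lambda)$. Then after $k$ steps the mean squared error is at most $(1-\gamma\mu)^k$ times the initial one, plus $2\gamma V/\mu$.

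With $k:=\lceil\nu^{-1}\log(72/\tau_0^2)\rceil$, the mean squared error is at most $\delta_i^2/36$. A run therefore ends within $\delta_i/3$ of $z_i^*$ with probability at least $3/4$.

Following \cite{ny}, we make $O(\ell)$ independent runs. We let $z_i$ be an endpoint that has more than half of all endpoints within distance $2\delta_i/3$, or any endpoint if there is none. By Hoeffding's inequality, more than half of the runs end within $\delta_i/3$ of $z_i^*$, except with probability $\beta/((S+1)K^4)$. In that case \eqref{stage} holds.

If all stages succeed, then $\|z_{i+1}-z_i\|\le3\delta_i/2$, and so $\|z_S-z_i\|\le3\delta_i$. Consequently
\begin{align*}
\|\nabla F(z_S)\|&\le\|\nabla F_S(z_S)\|+\sum\nolimits_{i<S}2^i\|z_S-z_i\|\\
&\le(2^S+M^2)\delta_S+3S\tau_0R\le\tau R .
\end{align*}
Both $S$ and $\log(1/\tau_0)$ are $O(\ell)$, so the number of draws is $O(Sk\ell)=O(\theta\tau^{-2}\ell^5)$. The quadratic part of $F_i$ is stored as one vector and one scalar, and the endpoints take $O(d\ell)$ memory. \qed

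\subsection{Appendix 2: Proof of Lemma~\ref{lem:refresh}}
For an implicit $w$, a \emph{batch} of $N$ fresh draws yields the vector $\widehat A_Nw:=\frac1N\sum_kw_{j_k}a_{j_k}$, where the sum runs over the nonempty draws. If constraint $j$ occurs $n_j$ times, then exactly
\begin{align}
\label{batch}
\widehat A_Nw=A^*\widehat w,\qquad\widehat w_j:=\frac{n_j}{Np_j}\,w_j .
\end{align}
The vector $\widehat w$ appears only in the analysis.

\emph{The procedure.} Let $N:=\lceil C\theta K\ell\rceil$ for a large absolute constant $C$, and let $R_i:=2^{4K-i}\rho$. Set $v^0:=v$ and $c^0:=\widehat A_{KN}v$. For $i\in\overline{0:4K-5}$, put
\begin{align*}
\mathcal B_i:=\{w:|v^i+w-v|\le2\zeta v\}.
\end{align*}
Let $w^i$ be returned by $\Solve(c^i-c,0,\mathcal B_i,R_i,1/8)$, and set
\begin{align*}
v^{i+1}:=v^i+w^i,\qquad c^{i+1}:=c^i+\widehat A_Nw^i .
\end{align*}
The output is $(v',c'):=(v^{4K-4},c^{4K-4})$. The bounds on draws and size follow directly.

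Define $\lambda^0:=\widehat v$ and $\lambda^{i+1}:=\lambda^i+\widehat{w^i}$. By \eqref{batch}, $c^i=A^*\lambda^i$. Whether or not the calls succeed, we have $|v^i-v|\le2\zeta v$ and $|w^i|\le4\zeta v$.

\emph{Sampling errors.} We use Bernstein's inequality for martingales in Euclidean space, a consequence of \cite[Theorem~3.4]{pinelis}. Suppose that a martingale starts at zero, its increments have norm at most $B$, and their conditional second moments sum to at most $V$. Then its norm ever reaches $t$ with probability at most $2\exp(-t^2/(2V+2Bt/3))$.

Fix $j$ with $v_j>0$. The numbers $(\lambda^i_j-v_j^i)/v_j$ are values of a martingale indexed by the individual batch draws, because each $w^i$ is fixed before its batch is drawn. By \eqref{pmin}, we may take
\begin{align*}
B=\frac{\theta}{KN},\qquad V=\frac\theta{KN}+\frac{4K(4\zeta)^2\theta}{N}\le\frac2{CK^2\ell}.
\end{align*}
Choose $t=\eta/2=\alpha^2/(4K)$ and take a union bound over the $m\le\theta$ entries. Entries with $v_j=0$ stay zero. For large $C$ we obtain, except with probability $\beta/K^4$,
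\begin{align}
\label{noise1}
|\lambda^i-v^i|\le\eta v/2\quad\text{for all }i .
\end{align}

Next, \eqref{pmin} gives $|w_j|\le\sqrt\theta\|w\|_p$ for every $w$. Apply Bernstein's inequality to a single batch, with $V=\|w^i\|_p^2/N$ and $B=2\sqrt\theta\|w^i\|_p/N$. For each $i$, except with probability $2\exp(-N/(4M^2))\le\beta/K^4$,
\begin{align}
\label{noise2}
\|\widehat A_Nw^i-A^*w^i\|\le\|w^i\|_p/M .
\end{align}

\emph{Contraction.} We show that $\|c^i-c\|\le R_i$ as long as no failure has occurred. For $i=0$ we have
\begin{align*}
\|c^0-c\|\le\|\lambda^0-\lambda\|_p+\rho\le\|v\|_p+\rho\le R_0 .
\end{align*}
Assume the bound for some $i\le4K-5$, so that $R_i\ge32\rho$. The box $\mathcal B_i$ contains $0$. It also contains $\lambda-\lambda^i$, since
\begin{align*}
|v^i+\lambda-\lambda^i-v|\le|\lambda-v|+|\lambda^i-v^i|\le2\zeta v .
\end{align*}
By Lemma~\ref{lem:prox}a), it therefore contains a vector $w$ with $A^*w=A^*\lambda-c^i$ and $\|w\|_p\le\sqrt\theta(R_i+\rho)$. Thus, in this call,
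\begin{align*}
\|z^*\|^2+\frac{\|w^*\|_p^2}{M^2}=2\Phi(w^*)\le\rho^2+\alpha(R_i+\rho)^2\le\frac{R_i^2}{32}.
\end{align*}
So Lemma~\ref{lem:solve} applies, and \eqref{pd} gives $2\Phi(w^i)\le R_i^2/16$. This means that $\|c^i-c+A^*w^i\|\le R_i/4$ and $\|w^i\|_p\le MR_i/4$. With \eqref{noise2} we obtain $\|c^{i+1}-c\|\le R_i/2$.

At the end $\|c'-c\|\le16\rho$, so $\lambda':=\lambda^{4K-4}$ satisfies $\|A^*\lambda'-A^*\lambda\|\le17\rho$. Since $v'\ge v/2$, \eqref{noise1} shows that $(v',c')$ tracks $\lambda'$. Moreover,
\begin{align*}
0\le\lambda'\le(1+3\zeta)v\le\frac{1+3\zeta}{1-\zeta}\lambda\le(1+5\zeta)\lambda .
\end{align*}
There are fewer than $9K$ possible failures, each of probability at most $\beta/K^4$. \qed

\subsection{Appendix 3: Proof of Lemma~\ref{lem:prox}}
a) Among the vectors between $0$ and $\bar w$ with image $A^*\bar w$, let $w$ have least norm. Let $W$ be the polyhedron of all $w'$ with $A^*w'=A^*w$ such that each $w'_j$ is a nonnegative multiple of $w_j$. If $W$ had a nonzero recession direction, subtracting a small multiple of it from $w$ would contradict minimality. So $W$ is a polytope.

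Each vertex $w'$ of $W$ is supported on linearly independent normals. By Assumption~\ref{as:theta}, the Gram matrix of the corresponding vectors $\sqrt{p_j}a_j$ has eigenvalues at least $1/\theta$. Hence $\|w'\|_p\le\sqrt\theta\|A^*\bar w\|$. The same bound holds for $w$, which is a convex combination of vertices.

b) Let $x'$ be the projection of $x$ onto $P$. Then $x-x'=A^*w$ for some $w$ in the normal cone of $\mathcal B$ at $Ax'$. This cone is given by sign conditions, so by a) we may assume that $\|w\|_p\le\sqrt\theta\|x-x'\|$. The claim follows from
\begin{align*}
\|x-x'\|^2=\ip{w}{Ax-Ax'}\le\ip{w}{Ax-h}
\end{align*}
and the Cauchy--Schwarz inequality. \qed

\subsection{Appendix 4: Proof of Lemma~\ref{lem:double}}
Both penalties have the form
\begin{align*}
E_\sigma(\xi)=\pi(\xi)+\tfrac\sigma2\|T\xi-\bar c\|^2
\end{align*}
with $\pi$ and $T$ linear. In \eqref{EP}, $T\xi=Ax+s$, and the norm on the range of $T$ is $\|\cdot\|_p$. In \eqref{ED}, $T=A^*$. We write $s(\xi)$ for the sign-constrained part of $\xi$, namely $s$ or $\lambda$.

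\emph{Proximity.} For $\xi,\bar\xi\in\mathcal C$ there is $\xi'\in\mathcal C$ such that $s(\xi')$ lies between $s(\xi)$ and $s(\bar\xi)$ and
\begin{align}
\label{between}
T\xi'=T\bar\xi,\qquad[\xi'-\xi]\le\sqrt\theta\,\|T\bar\xi-T\xi\| .
\end{align}
For \eqref{ED}, this is Lemma~\ref{lem:prox}a) applied to $\bar\xi-\xi$. For \eqref{EP}, write $\xi=(x,s)$ and $\bar\xi=(\bar x,\bar s)$. Apply Lemma~\ref{lem:prox}b) to the box of all $T\bar\xi-s'$ with $s'$ between $s$ and $\bar s$. This box contains both $A\bar x$ and $h:=T\bar\xi-s$.

\emph{Moving without increasing the excess.} For $c\in T\mathcal C$ let
\begin{align*}
U(c):=\min\{\pi(\xi):\xi\in\mathcal C,\ T\xi=c\}.
\end{align*}
This linear program is bounded, because $v\ge0$ in \eqref{EP} and $\X\ne\emptyset$ in \eqref{ED}. Thus $U$ is convex and piecewise linear on the polyhedral cone $T\mathcal C$. Define the excess $\mathrm{ex}(\xi):=\pi(\xi)-U(T\xi)\ge0$. We claim that for all $\xi\in\mathcal C$ and $c'\in T\mathcal C$ there is $\xi'\in\mathcal C$ with $T\xi'=c'$ and
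\begin{align}
\label{excess}
\mathrm{ex}(\xi')\le\mathrm{ex}(\xi),\qquad[\xi'-\xi]\le\sqrt\theta\,\|c'-T\xi\| .
\end{align}

The segment from $T\xi$ to $c'$ splits into finitely many pieces on which $U$ is affine. Their lengths add up, so it suffices to treat one piece.

Linear programming duality at the midpoint gives a linear function $l$ with $\pi-l\circ T\ge0$ on $\mathcal C$ and $l=U$ at the midpoint. Since $l\le U$ and both are affine on the piece, they agree on all of it. Nonnegativity on $\mathcal C$ means that $\pi-l\circ T=\ip{n}{s(\cdot)}$ for some $n\ge0$. Over the piece, this function is the excess.

Let $\bar\xi$ attain $U(c')$. Then $s(\bar\xi)$ vanishes on the support of $n$. The point $\xi'$ from \eqref{between} therefore has $s(\xi')\le s(\xi)$ on that support, which proves \eqref{excess}.

\emph{Doubling.} On $T\mathcal C$ define
\begin{align*}
H_\sigma(c):=U(c)+\tfrac\sigma2\|c-\bar c\|^2-Q_\sigma .
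\end{align*}
The sum of the first two terms is closed and $\sigma$-strongly convex. It has a minimizer $c_\sigma$, so $Q_\sigma$ is attained, and
\begin{align*}
H_\sigma(c)\ge\tfrac\sigma2\|c-c_\sigma\|^2,\qquad\Gamma_\sigma(\xi)=\mathrm{ex}(\xi)+H_\sigma(T\xi).
\end{align*}
Evaluating the problem with weight $\sigma/2$ at $c_\sigma$ gives $\frac\sigma4\|c_\sigma-\bar c\|^2\le Q_\sigma-Q_{\sigma/2}$. With $c:=T\xi$ and $Q_{2\sigma}\ge Q_\sigma$, we get
\begin{align}
H_{2\sigma}(c)&\le H_\sigma(c)+\sigma\|c-c_\sigma\|^2+\sigma\|c_\sigma-\bar c\|^2\notag\\
&\le3H_\sigma(c)+4(Q_\sigma-Q_{\sigma/2}).\label{H}
\end{align}

Take $\xi'$ from \eqref{excess} with $c'=c_{2\sigma}$, and set $\xi^+:=\alpha\xi+(1-\alpha)\xi'$. By convexity,
\begin{align*}
\Gamma_{2\sigma}(\xi^+)\le\mathrm{ex}(\xi)+\alpha H_{2\sigma}(c).
\end{align*}
Since $M^2=\theta/\alpha$, we also have
\begin{align*}
\frac\sigma{M^2}[\xi^+-\xi]^2\le\alpha\sigma\|c-c_{2\sigma}\|^2\le\alpha H_{2\sigma}(c).
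\end{align*}
Adding the last two inequalities and using \eqref{H} with $6\alpha\le1$ proves the lemma. \qed

\end{document}
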